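# The Asymptotic Confidence Limit of Optimal Generalization in the Trigonometric Polynomial Space under Finite-Variance Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sugiyama and Ogawa showed that the least mean squared error of projection learning from $M$ samples, in a trigonometric polynomial space of dimension $n$, is $\sigma^2n/M$. We determine how reliably this error can be attained when both the sample points and a nonlinear learning operator may be chosen freely. We consider real functions, independent centered noise of variance at most $\sigma^2$, and deterministic sampling rules, with $n\to\infty$, $M/n\to\beta>1$, and failure probability $e^{-t}$, where $1\le t=o(n^2)$. Put $\kappa=\log\frac{\beta+1}{\beta-1}$. For sample points fixed in advance, the best guaranteed squared error is, within a factor $2+o(1)$, the larger of $\sigma^2n/M$ and $\sigma^2n^{-1}\exp((2+o(1))\sqrt{\kappa t})$. Equispaced points attain it. The error $(1+o(1))\sigma^2n/M$ therefore survives up to $t\sim(\log n)^2/(4\kappa)$, and no further. Sequential sampling doubles this threshold. The proofs rest on a sharp inequality between the maximum of a trigonometric polynomial $g$ and the sum of $\log(1+|g|)$ over equispaced points, together with a matching construction for every other point set.

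**Keywords:** active learning, pseudo orthonormal basis, heavy-tailed noise, minimax quantile, logarithmic sum, obstacle problem.

## 1. INTRODUCTION

Sugiyama and Ogawa [1] proved that sample points minimize the mean error of projection learning in the trigonometric polynomial space exactly when their sampling functions, suitably scaled, form a pseudo orthonormal basis (PONB). They gave two examples: $M$ equispaced points, and $n$ equispaced points used $M/n$ times each. Their optimal value is exact, and it needs nothing from the noise beyond its mean and covariance. What can still be improved is the probability with which the error is that small. This paper finds the limit of such improvement.

For estimating a single mean, Catoni [2] and Devroye et al. [3] showed that finite variance is enough for Gaussian confidence bounds, provided that the estimator is nonlinear. The corresponding results for regression give a squared error of order $\sigma^2(n+t)/M$ with probability $1-e^{-t}$; see the survey [4] and the work of El Hanchi, Maddison, and Erdogdu [5]. Those results concern random inputs and involve norm-equivalence constants. In the trigonometric space these constants grow with $n$. For example, Theorem 11 of [5] requires $M\gtrsim n(\log n+t)$. General methods for lower bounds on minimax quantiles are developed in [5,6].

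We show that when $M$ is proportional to $n$, such Gaussian bounds are impossible for every choice of sample points, and we find what replaces them, including the constant in the exponent. The two examples of [1] turn out to be far from equivalent. We also show that choosing points in response to the data, which does not lower the leading term $\sigma^2n/M$, doubles the attainable confidence exponent.

The closest analytic work known to us is that of Koosis [7] and Pedersen [8] on logarithmic sums. In particular, Koosis bounds a polynomial inside a curve by its logarithmic average over equispaced points of the curve. Two of his tools, superharmonic majorants and the Koebe theorem, have counterparts below. The use of zero distributions dominated by the sampling measure goes back to Rakhmanov [9]. To our knowledge, the sharp inequality of Section 3 and the optimality of equispaced points among all point sets are new.

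## 2. FORMULATION OF THE PROBLEM

### 2.1. Model

Let $H=H_N$ be the space of real trigonometric polynomials of order at most $N\ge1$ on $\mathbf T=\mathbf R/2\pi\mathbf Z$. Put $n=2N+1$ and $\|f\|^2=\frac1{2\pi}\int_{\mathbf T}f^2$. Then $\|f\|_\infty\le\sqrt n\,\|f\|$. The training examples are
$$y_m=f(x_m)+\xi_m,\qquad 1\le m\le M.$$
The noise is *admissible* if the $\xi_m$ are independent and real, with mean zero and variance at most $\sigma^2$. Their laws may depend on $m$. We scale so that $\sigma=1$.

Let $A$ be the sampling operator $f\mapsto(f(x_m))_m$. Projection learning returns $A^\dagger y$. We call $X=(x_m)$ a *PONB design* if $A^*A=MI$. Equispaced points with $M\ge n$ form such a design [1, Theorem 4.3]. For a PONB design,
$$\|A^\dagger v\|=|\Pi v|/\sqrt M,\tag{1}$$
where $|\cdot|$ is the Euclidean norm and $\Pi$ is the orthogonal projection onto the $n$-dimensional range of $A$ [1, Lemma 4.2].

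### 2.2. Learning Criterion

A *batch method* consists of sample points, with repetitions allowed, and a measurable map from $y$ to a learning result $f_0$. In a *sequential method*, $x_m$ may be a measurable function of $y_1,\dots,y_{m-1}$. Both kinds are deterministic and may depend on $\sigma$ and $t$.

**Definition 2.1.** *The radius of a method at level $t$ is the infimum of the numbers $q$ such that*
$$P(\|f_0-f\|>q)\le e^{-t}$$
*for all $f\in H$ and all admissible noise. The infima of the radius over batch methods and over sequential methods are denoted by $Q_{\rm bat}(t)$ and $Q_{\rm seq}(t)$.*

## 3. LOGARITHMIC SUMS OF TRIGONOMETRIC POLYNOMIALS

For a finite family $X$ of points, put
$$S_X(g)=\sum_{x\in X}\log(1+|g(x)|).$$
We use the same notation for vectors indexed by $X$. Note that $S_X(g\pm h)\le S_X(g)+S_X(h)$.

For $0<\lambda<M-2N$, define
$$\Phi(\lambda)=\frac12\int_{M-2N}^{M+2N}\max_{r\ge0}\,(\lambda r-c\log\cosh r)\,dc.$$
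The maximum is attained at $r_c=\operatorname{artanh}(\lambda/c)$. Hence
$$\Phi'(\lambda)=\frac12\int_{M-2N}^{M+2N}r_c\,dc,\qquad \lambda\Phi'(\lambda)-\Phi(\lambda)=\frac12\int_{M-2N}^{M+2N}c\log\cosh r_c\,dc.\tag{2}$$

**Theorem 3.1.** *Let $X$ consist of $M>2N$ equispaced points. For every nonzero $g\in H_N$ and every $0<\lambda<M-2N$,*
$$\lambda\log\|g\|_\infty\le S_X(g)+\Phi(\lambda)+M(2\log M+4).$$

The next theorem shows that $\Phi$, which has order $M^2$ when $\lambda$, $N$, and $M$ are comparable, is sharp. It also shows that no other point set does better, up to the error terms.

**Theorem 3.2.** *Let $X$ be any family of $M>2N$ points, and let $0<\lambda<M-2N$. There is $g\in H_N$ such that*
$$\log\|g\|_\infty\ge\Phi'(\lambda)-4\log M-11,\qquad S_X(g)\le\lambda\Phi'(\lambda)-\Phi(\lambda)+M.$$

All proofs are collected in Appendix A.

Put $\kappa_{M,N}=\log\frac{M+2N}{M-2N}$. If $\vartheta=\lambda/(M-2N)\le1/2$, expanding $\operatorname{artanh}$ gives
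$$\Phi(\lambda)=\tfrac14\kappa_{M,N}\lambda^2(1+O(\vartheta^2)),\qquad\Phi'(\lambda)=\tfrac12\kappa_{M,N}\lambda(1+O(\vartheta^2)).\tag{3}$$
Thus a peak of height $e^L$ costs about $L^2/\kappa_{M,N}$ in logarithmic sum. For learning we need this conclusion when $L$ is as small as a multiple of $\log n$, where the error terms above are too large. Localization removes them. Consider the regime
$$n\to\infty,\qquad M/n\to\beta\in(1,\infty),\qquad c_0\log n\le\tau=o(n),\tag{4}$$
with $c_0>0$ fixed, and put $\kappa=\log\frac{\beta+1}{\beta-1}$.

For equispaced $X$ and an integer $W$, the *window* $I(x)$ is the set of the $W$ sample points in $[x-\pi W/M,\,x+\pi W/M)$. There are at most $M$ different windows.

**Lemma 3.3.** *Given $\varepsilon,K_0>0$, there is $K=K(\beta,\varepsilon,K_0)$ such that the following holds in regime (4), for large $n$, equispaced $X$, and $W=\lceil K\tau\rceil$. If $g\in H$, $x_0\in\mathbf T$, $\alpha\in[\frac12,2]$, and $S_{I(x_0)}(g)\le\alpha\tau^2$, then*
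$$|g(x_0)|\le e^{(\sqrt{\alpha\kappa}+\varepsilon)\tau}+e^{-K_0\tau}\|g\|_\infty.$$

**Lemma 3.4.** *Let $0<\varepsilon<\sqrt\kappa$. In regime (4), for large $n$, every family $X$ of $M$ points admits $g\in H$ with $S_X(g)\le\tau^2$ and $\|g\|_\infty=e^{(\sqrt\kappa-\varepsilon)\tau}$.*

## 4. ACTIVE LEARNING AT HIGH CONFIDENCE

**Theorem 4.1.** *Let $n\to\infty$, $M/n\to\beta\in(1,\infty)$, and $1\le t=o(n^2)$. Let $(Q,\alpha)$ be either $(Q_{\rm bat}(t),1)$ or $(Q_{\rm seq}(t),\frac12)$. For every $\varepsilon\in(0,\frac12)$ and all large $n$,*
$$(1-\varepsilon)\max\left\{\sqrt{\frac nM},\ \frac{e^{(1-\varepsilon)\sqrt{\alpha\kappa t}}}{\sqrt n}\right\}\le Q\le(1+\varepsilon)\sqrt{\frac nM}+\frac{e^{(1+\varepsilon)\sqrt{\alpha\kappa t}}}{\sqrt n}.$$
*The batch upper bound is attained with equispaced points. The sequential upper bound is attained in two rounds, the second of which uses $o(M)$ samples.*

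The threshold follows at once.

**Corollary 4.2.** *In this setting, suppose that $t/(\log n)^2\to\theta<\infty$. If $\theta<1/(4\alpha\kappa)$, then $Q^2\sim n/M$. If $\theta>1/(4\alpha\kappa)$, then $Q^2=n^{2\sqrt{\alpha\kappa\theta}-1+o(1)}\to\infty$.*

The mechanism is as follows. A noise value of size $e^u$ can have probability about $e^{-2u}$. Noise can therefore imitate half of the values of a polynomial $g$ with probability about $e^{-S_X(g)}$, and a batch method then cannot tell which half is false. A sequential method sees the inconsistency and samples again. To deceive it, the noise must imitate all of $g$, which has probability about $e^{-2S_X(g)}$. The idea of detecting and repeating is familiar from coding with feedback [10].

The sharp lower bounds use noise laws that depend on the method. Growth exponential in $\sqrt t$ is already forced by a single known law, even if the sampling is randomized.

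**Proposition 4.3.** *Let the noise be i.i.d. with density $\frac2\pi(1+y^2)^{-2}$, which has variance one. Let $M\ge n$ and $t\ge576M/n$. Suppose that a sequential method, possibly randomized, satisfies $P(\|f_0-f\|>q)\le e^{-t}$ for all $f\in H$. Then*
$$q\ge\frac1{2\sqrt n}\exp\left\lfloor\frac1{12}\sqrt{\frac{tn}M}\right\rfloor.$$

## 5. COMPARISON OF SAMPLING SCHEMES

**Proposition 5.1.** *Let $q$ be the radius of a batch method at level $t>0$.*

1. *Projection learning on any PONB design has $q^2\ge(e^t-1)n/M^2$.*
2. *If $n$ equispaced points are each used $k$ times, every learning operator has $q^2\ge(e^{t/k}-1)/n$.*

For $M=kn$ with fixed $k\ge2$, we obtain the following limits on the level $t$ at which the radius can remain bounded.

| Sample points | Learning operator | Limit on $t$ |
|---|---|---|
| Any PONB design | Projection learning | at most $\log n+O(1)$ |
| Repeated, as in [1, Theorem 4.4] | Any | at most $k\log n+O(1)$ |
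| Equispaced, as in [1, Theorem 4.3] | Best | $(1+o(1))(\log n)^2/(4\kappa)$ |
| Best batch design | Best | $(1+o(1))(\log n)^2/(4\kappa)$ |
| Best sequential rule | Best | $(1+o(1))(\log n)^2/(2\kappa)$ |

The simulation in [1] uses the repeated design with $k=3$. At that ratio $\kappa=\log2$, and the last two coefficients are about $0.361$ and $0.721$. These are asymptotic statements and do not predict the behavior at small $n$.

## 6. CONCLUSION

Under independent finite-variance noise and proportional oversampling, the optimal mean error of [1] can be turned into a guarantee with failure probability $\exp(-(1+o(1))(\log n)^2/(4\kappa))$. Equispaced points achieve this, and no batch method has a better exponent. Deterministic sequential methods improve the exponent by a factor of exactly two. We have not determined the sharp constant for randomized rules or for identically distributed noise.

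## APPENDIX A. PROOFS

### A.1. Preliminaries

Write $\langle u\rangle$ for the mean of $u$ on $\mathbf T$, and $\langle u,\nu\rangle=\int u\,d\nu$. A constant $c$ also denotes the measure $c\,dx/2\pi$. Write $u=u_+-u_-$ for the decomposition into positive and negative parts.

**The energy.** Let $D$, $\mathcal L$, and $R$ be the Fourier multipliers with symbols $|k|$, $|k|+k^2/M$, and $(1+|k|/M)^{-1}$. Then $\mathcal LR=R\mathcal L=D$. The symbol of $R$ equals $\int_0^\infty e^{-y}e^{-|k|y/M}dy$, so $R$ is an average of Poisson convolutions. On the real Sobolev space $\mathcal H^1(\mathbf T)$, put
$$\mathcal E(u,v)=\langle v,\mathcal Lu\rangle=\frac{\langle u'v'\rangle}M+\frac1{4\pi^2}\iint\frac{(u(x)-u(y))(v(x)-v(y))}{4\sin^2((x-y)/2)}\,dx\,dy,$$
and $\mathcal E(u)=\mathcal E(u,u)$. Functions in $\mathcal H^1$ are continuous, and $\|u-\langle u\rangle\|_\infty\le C_M\mathcal E(u)^{1/2}$. The formula shows that $\mathcal E(u_+,u_-)\le0$. Hence
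$$\mathcal E(u,u_+)\ge\mathcal E(u_+),\qquad\text{and}\qquad\mathcal E(u,u_-)\ge0\ \Longrightarrow\ u_-\text{ is constant}.\tag{5}$$

We shall also use that $\mathcal Lu\le N$ implies $\mathcal Lu_+\le N$, as distributions. Indeed, for smooth $u$ and smooth convex $\chi$ with $0\le\chi'\le1$, the difference formula gives $\mathcal L\chi(u)\le\chi'(u)\mathcal Lu\le N$. The claim follows by mollifying $u$ and approximating the positive part uniformly.

**The kernel.** Put $\ell(x)=\log|1-e^{ix}|$ and
$$G(x)=R\ell(x)=-\sum_{k\ge1}\frac{\cos kx}{k+k^2/M}.$$
Then $G\in\mathcal H^1$ and $\mathcal LG=(1-\delta_0)/2$. As an average of the functions $\log|1-re^{ix}|$, the function $G$ increases on $[0,\pi]$ and is at most $\log2$. Also $-G(0)=\sum_{k=1}^M1/k\le1+\log M$. Its total variation is therefore at most
$$B=2\log M+4.$$

Since $|1-re^{ix}|\ge\sqrt r\,|1-e^{ix}|$, we have
$$\Delta:=G+\frac1{2M}-\ell\ge0.\tag{6}$$
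Moreover, $\sum_{j=0}^{M-1}G(2\pi j/M)=-\sum_{l\ge1}\frac1{l(l+1)}=-1$ and $\sum_{j=1}^{M-1}\ell(2\pi j/M)=\log M$. Consequently,
$$\sum_{j=1}^{M-1}\Delta(2\pi j/M)\le\tfrac12.\tag{7}$$

The next two lemmas are standard facts about obstacle problems, included with proofs. For a signed measure $\gamma$ of positive total mass, define
$$\Psi(\gamma)=\sup\left\{-\langle V,\gamma\rangle-\tfrac12\mathcal E(V):V\in\mathcal H^1,\ V\ge0\right\}.$$

**Lemma A.1.** *A maximizer $V_\gamma$ exists. The distribution $\gamma^\sharp=\gamma+\mathcal LV_\gamma$ is a nonnegative measure with the same mass as $\gamma$, carried by the nonempty set $\{V_\gamma=0\}$. For $a>0$,*
$$\Psi(\gamma)-\Psi(\gamma+a)=\int_0^a\langle V_{\gamma+s}\rangle\,ds,\tag{8}$$
*and the integrand is nonincreasing.*

*Proof.* Positive mass makes the problem coercive, so a maximizer exists. Adding small nonnegative functions to $V_\gamma$ gives $\gamma^\sharp\ge0$. Scaling $V_\gamma$ gives $\langle V_\gamma,\gamma^\sharp\rangle=0$. Testing each of two problems with the maximizer of the other gives
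$$h\langle V_{\gamma+h}\rangle\le\Psi(\gamma)-\Psi(\gamma+h)\le h\langle V_\gamma\rangle\qquad(h>0).$$
Summing over partitions proves eq. (8). □

Let $\mathcal C=\{w\in\mathcal H^1:w\ge0,\ \mathcal Lw\le1\}$.

**Lemma A.2.** *Given $v\in\mathcal C$ and $\gamma$ as above, there is $w\in\mathcal C$ with $w\ge v$ and*
$$\langle w,\gamma\rangle=\langle v,\gamma^\sharp\rangle-\langle V_\gamma\rangle.$$

*Proof.* Let $F=\{V_\gamma=0\}$. Minimize $\frac12\mathcal E(w)-\langle w\rangle$ subject to $w\le v$ on $F$. This problem is coercive because $F$ is nonempty. Subtracting nonnegative functions gives $\mathcal Lw\le1$. The variations $\pm V_\gamma$ give $\mathcal E(w,V_\gamma)=\langle V_\gamma\rangle$.

Put $z=w-v$. Since $w+z_-=\max(w,v)$ is admissible,
$$\mathcal E(w,z_-)\ge\langle z_-\rangle\ge\mathcal E(v,z_-).$$
By eq. (5), $z_-$ is constant. If it were positive, adding a small constant to $w$ would lower the objective. Thus $w\ge v$, with equality on $F$. Finally,
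$$\langle w,\gamma\rangle=\langle w,\gamma^\sharp\rangle-\mathcal E(w,V_\gamma)=\langle v,\gamma^\sharp\rangle-\langle V_\gamma\rangle.\qquad\square$$

The first half of the next lemma is Pick's form of the Koebe theorem; see [11].

**Lemma A.3.** *Every $w\in\mathcal C$ satisfies $\langle w\rangle\ge2\log\cosh(w(x)/2)$ for all $x$. Conversely, for each $r\ge0$ there is $v_r\in\mathcal C$ with $\langle v_r\rangle=2\log\cosh r$ and $v_r(0)\ge2r-1/M$.*

*Proof.* Let $F$ be analytic in the unit disk, with real part the Poisson extension of $w$. Since $Dw=R\mathcal Lw\le1$, we have $\operatorname{Re}(zF')\le1$. Hence $\psi(z)=ze^{-F(z)}$ is starlike, and in particular univalent. It maps the disk into itself, and $|\psi'(0)|=e^{-\langle w\rangle}$.

A limit point of $\psi$ along the radius to $e^{ix}$ is omitted by $\psi$ and has modulus $d=e^{-w(x)}$. We may assume that $d<1$ and, after rotating $\psi$, that this point is $d$. The univalent function $\psi/(1+\psi)^2$ then omits $d/(1+d)^2$. The Koebe one-quarter theorem gives $e^{-\langle w\rangle}\le4d/(1+d)^2$, which is the first assertion.

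For the second, put
$$v^0(x)=\frac1\pi\int_0^\pi\log\left|4\cosh^2r\,\cos^2(x/2)-4\cos^2\theta\right|d\theta.$$
With $y=\cosh r\,|\cos(x/2)|$, this integral equals $2\operatorname{arcosh}y$ for $y\ge1$ and vanishes otherwise. Thus $v^0\ge0$ and $v^0(0)=2r$. The integrand has the form $2\log\cosh r+\ell(x-z_\theta)+\ell(x+z_\theta)$ with real $z_\theta$. So $\langle v^0\rangle=2\log\cosh r$ and $Dv^0\le1$. Take $v_r=Rv^0$ and use eq. (6). □

### A.2. Theorem 3.1

**Step 1: a variational inequality.** We claim that if $U\in\mathcal H^1$, $U\ge0$, and $\mathcal LU\le N$, then for every $x_0$,
$$\lambda U(x_0)\le(M-2N)\langle U\rangle+2\mathcal E(U)+\Phi(\lambda).\tag{9}$$

Put $\gamma_c=c-\lambda\delta_{x_0}$ for $c>\lambda$. Lemma A.2 with $v=0$ gives $w\in\mathcal C$ such that
$$\langle V_{\gamma_c}\rangle=\lambda w(x_0)-c\langle w\rangle\le2\max_{r\ge0}(\lambda r-c\log\cosh r),$$
where the inequality is Lemma A.3. Write $\gamma_\pm=\gamma_{M\pm2N}$. Equation (8) now yields $\Psi(\gamma_-)-\Psi(\gamma_+)\le4\Phi(\lambda)$.

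On the other hand, let $V=V_{\gamma_+}$ and test $\Psi(\gamma_-)$ with $V+4U$. This gives
$$\Psi(\gamma_-)\ge\Psi(\gamma_+)+4\big(N\langle V\rangle-\mathcal E(U,V)\big)+4\big(\lambda U(x_0)-(M-2N)\langle U\rangle-2\mathcal E(U)\big).$$
The middle term is nonnegative, which proves eq. (9).

**Step 2: reduction to zeros at sample points.** Choose $x_0$ with $|g(x_0)|=\|g\|_\infty$, and signs $s_m\in\{\pm1\}$ with $s_mg(x_m)\ge0$. Consider the polyhedron
$$\{h\in H_N:h(x_0)=g(x_0),\ s_mh(x_m)\ge0\text{ for all }m\}.$$
It contains no line, because $M>2N$. On it, $S_X$ is concave and nonnegative, hence nondecreasing along rays. Some vertex $h$ therefore satisfies $S_X(h)\le S_X(g)$.

The polyhedron lies in an affine space of dimension $2N$, so $h$ vanishes on a set $Z\subset X$ of $2N$ points. Thus $\log|h|=b+\sum_{z\in Z}\ell(\cdot-z)$ for a constant $b$.

**Step 3: comparison of the sum with the energy.** Put
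$$u=b-\tfrac12+\sum_{z\in Z}G(\cdot-z),\qquad U=u_+,\qquad\mu=\sum_{z\in Z}\delta_z.$$
By eqs. (6) and (7), $\log|h|\le u+1$ everywhere, and $\log|h|\ge u$ on $X\setminus Z$. Also $\mathcal Lu=N-\mu/2$, so $\mathcal LU\le N$.

The total variation of $U$ is at most $2NB$. Comparing the equispaced sum with the integral, and then using eq. (5), we obtain
$$\begin{aligned}S_X(g)&\ge\sum_{x\in X}U(x)-\langle U,\mu\rangle\\&\ge M\langle U\rangle-2NB-2N\langle U\rangle+2\mathcal E(u,U)\\&\ge(M-2N)\langle U\rangle+2\mathcal E(U)-2NB.\end{aligned}$$
Combine this with eq. (9), the bound $\log\|g\|_\infty\le U(x_0)+1$, and $\lambda+2NB\le MB$. □

### A.3. Theorem 3.2

We build a potential from layers, move its zero distribution onto $X$, and round the result to a polynomial. Let $\rho=\sum_m\delta_{x_m}$.

**Step 1: layers.** For a large integer $J$, put $h=4N/J$ and, for $1\le j\le J$,
$$s_j=-2N+(j-\tfrac12)h,\qquad r_j=\operatorname{artanh}\frac\lambda{M+s_j},\qquad\gamma_j=\rho+s_j.$$
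The measure $\gamma_j^\sharp$ has mass $M+s_j$. By averaging over translations, there is $x_0$ such that the functions $v_j=v_{r_j}(\cdot-x_0)$ from Lemma A.3 satisfy
$$\sum_j\langle v_j,\gamma_j^\sharp\rangle\le2\sum_j(M+s_j)\log\cosh r_j.\tag{10}$$

Let $w_j$ be given by Lemma A.2 for $(v_j,\gamma_j)$, and put $u=\frac h4\sum_jw_j$. Then $u\ge0$, $\mathcal Lu\le N$, and
$$u(x_0)\ge\frac h2\sum_jr_j-\frac12.\tag{11}$$
Since all the $w_j$ lie in $\mathcal C$, we have $\mathcal E(w_i,w_j)\le\langle w_{\max(i,j)}\rangle$. Therefore
$$2\mathcal E(u)\le\frac{h^2}8\sum_j(2j-1)\langle w_j\rangle=\frac h4\sum_j(s_j+2N)\langle w_j\rangle.$$
The distribution $\mu=2N-2\mathcal Lu$ is a nonnegative measure of mass $2N$, and
$$\begin{aligned}\langle u,\rho-\mu\rangle&=\langle u,\rho-2N\rangle+2\mathcal E(u)\\&\le\frac h4\sum_j\langle w_j,\gamma_j\rangle=\frac h4\sum_j\big(\langle v_j,\gamma_j^\sharp\rangle-\langle V_{\gamma_j}\rangle\big).\end{aligned}\tag{12}$$

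**Step 2: moving the zeros onto $X$.** For $a\in[0,1]^M$ with $\sum_m a_m=2N$, put $\mu_a=\sum_m a_m\delta_{x_m}$ and solve $\mathcal LY=\mu-\mu_a$. Choose $a$ to minimize $\mathcal E(Y)$. The first-order conditions allow the additive constant in $Y$ to be chosen so that
$$a_m>0\Rightarrow Y(x_m)\ge0,\qquad a_m<1\Rightarrow Y(x_m)\le0.$$
Then $\mathcal E(Y,Y_-)=\langle Y_-,\mu\rangle\ge0$. By eq. (5), $Y_-$ is constant, and it vanishes wherever $a_m>0$. Hence $Y\ge0$ and $\langle Y,\rho-\mu_a\rangle=0$.

Put $\tilde u=u+Y/2$. Then $\tilde u\ge u$, $\mathcal L\tilde u=N-\mu_a/2$, and
$$\langle\tilde u,\rho-\mu_a\rangle=\langle u,\rho-\mu\rangle+\mathcal E(u,Y).\tag{13}$$
To bound the last term, use $\mu=\mu_a+\mathcal LY$ and $\langle Y,\mu_a\rangle=\langle Y,\rho\rangle$:
$$4\mathcal E(u,Y)=2\langle Y,2N-\mu\rangle=-\langle2Y,\rho-2N\rangle-\tfrac12\mathcal E(2Y)\le\Psi(\rho-2N).$$
Since $\Psi(\rho+2N)=0$, eq. (8) gives
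$$\mathcal E(u,Y)\le\frac14\int_{-2N}^{2N}\langle V_{\rho+s}\rangle\,ds.$$

As $J\to\infty$, the subtracted sum in eq. (12) converges to this last expression, because the integrand is monotone. The sums in eqs. (10) and (11), multiplied by $h$, are Riemann sums for the integrals in eq. (2). For large $J$, eqs. (10)–(13) thus give
$$\tilde u(x_0)\ge\Phi'(\lambda)-2,\qquad\sum_m(1-a_m)\tilde u(x_m)\le\lambda\Phi'(\lambda)-\Phi(\lambda)+1.\tag{14}$$

**Step 3: rounding.** We use systematic sampling [12]. Order the points in $[0,2\pi)$ and take $\omega$ uniform in $[0,1)$. Put $m$ in $Z$ when
$$\lfloor\omega+a_1+\dots+a_m\rfloor>\lfloor\omega+a_1+\dots+a_{m-1}\rfloor.$$
Then $|Z|=2N$ and $P(m\in Z)=a_m$. All partial sums of $\mathbf 1_Z(m)-a_m$ have absolute value at most one. Fix an outcome for which $\sum_{m\notin Z}\tilde u(x_m)$ is at most its expectation.

We have $\tilde u=b+\sum_m a_mG(\cdot-x_m)$ for a constant $b$. Summation by parts gives
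$$\Big|b+\sum_{m\in Z}G(\cdot-x_m)-\tilde u\Big|\le B.$$
Define
$$g(x)=e^{b-B-1}\prod_{m\in Z}2\sin\frac{x-x_m}2\in H_N.$$
By eq. (6), $\log|g|\le\tilde u$. Since $\tilde u\ge0$,
$$S_X(g)\le\sum_{m\notin Z}\tilde u(x_m)+(M-2N)\log2.$$
Since $R$ is an averaging operator,
$$\log\|g\|_\infty\ge(R\log|g|)(x_0)\ge\tilde u(x_0)-2B-1.$$
The theorem follows from eq. (14). □

### A.4. Lemmas 3.3 and 3.4

Fix a small $\eta>0$, put $b=\lceil\tau\rceil$, and define on $\mathbf R$
$$\varphi(x)=\left(\frac{\sin(\eta Nx/b)}{\eta Nx/b}\right)^b.$$
Its spectrum lies in $[-\eta N,\eta N]$. It satisfies $\varphi(0)=1$ and $|\varphi(x)|\le\min\{1,(b/(\eta N|x|))^b\}$. For $b\ge2$ and $|x|\le P/2$,
$$\sum_{j\ne0}|\varphi(x+jP)|\le3\left(\frac{2b}{\eta NP}\right)^b.\tag{15}$$
If an integrable function has spectrum in $[-\Omega,\Omega]$, its $P$-periodization is a trigonometric polynomial in $2\pi x/P$ of order at most $\Omega P/2\pi$.

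**Proof of Lemma 3.3.** Let $P=2\pi W/M$, and let $\tilde g$ be the $P$-periodization of $g\,\varphi(\cdot-x_0)$. Its order is at most $N'=\lfloor(1+\eta)NW/M\rfloor$. Under $x\mapsto2\pi x/P$, the window $I=I(x_0)$ becomes a set of $W$ equispaced points.

By eq. (15), for large $K$ and $n$, the function $\tilde g$ differs from $g\,\varphi(\cdot-x_0)$ on $|x-x_0|\le P/2$ by at most
$$e_0=3\left(\frac{\beta}{\eta K}\right)^\tau\|g\|_\infty.$$
Hence $S_I(\tilde g/(1+e_0))\le\alpha\tau^2+W$.

Apply Theorem 3.1 with $(W,N')$ and $\lambda=2\sqrt{\alpha/\kappa}\,\tau$. Here $\vartheta=O(1/K)$, $W\log W=o(\tau^2)$, and
$$\kappa_{W,N'}\to\log\frac{\beta+1+\eta}{\beta-1-\eta}.$$
Choose $\eta$ small and then $K$ large. By eq. (3),
$$\|\tilde g\|_\infty\le(1+e_0)e^L,\qquad L=(\sqrt{\alpha\kappa}+\varepsilon)\tau.$$
Thus $|g(x_0)|\le e^L+e_0(1+e^L)$. For large $K$, the last term is at most $e^{-K_0\tau}\|g\|_\infty$. □

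**Proof of Lemma 3.4.** Let $P=2\pi K\tau/n$, which tends to zero. By averaging, some arc $\Gamma$ of length $(1+2\eta)P$ contains at most $M'=\lceil(1+2\eta)PM/2\pi\rceil$ points of $X$. Regard $\Gamma$ as a real interval, map these points to $\mathbf T$ by $x\mapsto2\pi x/P$, and add arbitrary points to obtain a family $X'$ of size $M'$.

Apply Theorem 3.2 to $X'$ with
$$N'=\lfloor(1-\eta)NP/2\pi\rfloor,\qquad\lambda=2(1-\eta)\tau/\sqrt\kappa.$$
The limit of $\kappa_{M',N'}$ is below $\kappa$ and tends to $\kappa$ as $\eta\to0$. Choose $\eta$ small and then $K$ large. By eq. (3), after scaling down if necessary, we obtain $h\in H_{N'}$ with
$$S_{X'}(h)\le\tau^2-2,\qquad\|h\|_\infty=e^{(\sqrt\kappa-\varepsilon)\tau+1}.$$

The function $|h(2\pi x/P)|$ attains its maximum at some $x_0$ in the central subinterval of $\Gamma$ of length $P$. Put $F(x)=h(2\pi x/P)\varphi(x-x_0)$, and let $g\in H_N$ be its $2\pi$-periodization.

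Outside $\Gamma$ we have $|x-x_0|\ge\eta P$, so
$$|F(x)|\le\left(\frac b{\eta^2NP}\right)^b\|h\|_\infty.$$
Because $\tau\ge c_0\log n$, this is at most $1/M$ when $K$ is large. By eq. (15) and $\tau=o(n)$, we also have $|g-F|\le1/M$ on $|x-x_0|\le\pi$. It follows that
$$S_X(g)\le S_{X'}(h)+2\le\tau^2,\qquad|g(x_0)|\ge\|h\|_\infty-1/M.$$
Scaling $g$ down completes the proof. □

### A.5. Theorem 4.1: Lower Bounds

**The first term.** We use the usual Bayesian argument, as in [5]. Take standard Gaussian noise and a standard Gaussian prior on $H$. For any sequential method, the posterior is Gaussian with precision $I+A^*A$. Its eigenvalues $\lambda_i$ sum to $nM_*$, where $M_*=M+1$.

By Anderson's inequality, the posterior probability of any ball of radius $q$ is at most $P(\sum_i Z_i^2/\lambda_i\le q^2)$, where the $Z_i$ are independent standard normal variables. Now
$$1/\lambda_i\ge c_i:=(2/M_*-\lambda_i/M_*^2)_+,\qquad c_i\le2/M_*,\qquad\sum_i c_i\ge n/M_*.$$
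The variance of $\sum_i c_iZ_i^2$ is at most $8n/M_*^2$. By Chebyshev's inequality, the posterior probability tends to zero uniformly when $q\le(1-\varepsilon)\sqrt{n/M}$. This proves the first bound for all $t\ge1$.

**The second term.** Put $c_0=1/(4\sqrt\kappa)$. If $\sqrt t<c_0\log n$, the second term is $o(1)$ and there is nothing more to prove. Assume the contrary and fix a small $\eta>0$. We use two-point noise laws in the manner of [2,3]. If $q<\|g\|$, no learning result is within $q$ of both $g$ and $-g$.

*Batch methods.* Lemma 3.4 with $\tau^2=(1-\eta)t$ gives $g$ such that
$$S_X(g)\le(1-\eta)t,\qquad\|g\|_\infty=e^{(\sqrt\kappa-\eta)\tau}.$$
Write $g(x_m)=\sinh a_m$. Under the target $\pm g$, let
$$y_m=s\cosh a_m\quad\text{with probability}\quad\frac{e^{\pm sa_m}}{2\cosh a_m},\qquad s\in\{-1,1\}.$$
The mean is $\pm g(x_m)$ and the variance is one.

For $q<\|g\|$, the sum of the two failure probabilities is at least the overlap of the two laws. With independent uniform signs $s_m$, this overlap equals
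$$\frac{E\exp(-|\sum_m s_ma_m|)}{\prod_m\cosh a_m}\ge\exp\Big(-\Big(\sum_m a_m^2\Big)^{1/2}-S_X(g)\Big),$$
by Jensen's inequality. Here $\max_m|a_m|=O(\sqrt t)$ and $\sum_m|a_m|\le2S_X(g)$. The overlap is thus at least $\exp(-(1-\eta)t-O(t^{3/4}))$, which exceeds $2e^{-t}$. So the radius is at least $\|g\|\ge\|g\|_\infty/\sqrt n$.

*Sequential methods.* Let $X$ be the points chosen when every response is zero. For $g\in H$, put $g_m=g(x_m)$. Under the target $\pm g$, take independent noise with
$$\xi_m=\mp g_m\ \text{ with probability }\frac1{1+g_m^2},\qquad\xi_m=\pm\frac1{g_m}\ \text{ otherwise},$$
where $\xi_m=0$ if $g_m=0$. This noise is admissible. Under either target, all responses vanish with probability at least $\prod_m(1+g_m^2)^{-1}$, and the learning result is then the same. Consequently,
$$\prod_m(1+g_m^2)<e^t\quad\Longrightarrow\quad\text{the radius is at least }\|g\|.\tag{16}$$
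The product is at most $e^{2S_X(g)}$. Apply Lemma 3.4 with $\tau^2=(1-\eta)t/2$.

In both cases, taking $\eta$ small gives the asserted bound. □

### A.6. Theorem 4.1: Upper Bounds

The radius is nondecreasing in $t$. At $\sqrt t=c_0\log n$, with $c_0=1/(4\sqrt\kappa)$, the second term of the upper bound is $o(1)$. We may therefore assume that $\tau=\sqrt t\ge c_0\log n$.

Fix $\eta\in(0,\frac14)$. Put $K_1=\sqrt{2\kappa}+2$ and $l=\lceil1/\eta\rceil$. Take $W=O(\tau)$ from Lemma 3.3 with $\varepsilon=\eta$ and $K_0=K_1+1$. The first round uses $M_1$ equispaced points, where $M_1=M$ in the batch case and $M_1=M-45lW$ in the sequential case. In both cases $M_1/n\to\beta$.

Whenever we choose a polynomial subject to open conditions, we take the first suitable element of a fixed countable dense subset of $H$. If none exists, the method finishes arbitrarily. This ensures measurability.

**Step 1: a pilot estimate.** Call a vector $v$ on the first-round points *tame* if it has the following two properties.

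- Every window satisfies $S_I(v)<(1+\eta)t/2$.
- There are no $l$ disjoint windows that all satisfy $S_I(v)\ge\eta t$.

Since $E(1+|\xi_m|)^2\le4$, every set $J$ of points satisfies $P(S_J(\xi)\ge s)\le4^{|J|}e^{-2s}$. The noise therefore fails to be tame with probability at most
$$M4^We^{-(1+\eta)t}+M^l4^{lW}e^{-2t}=o(e^{-t}).$$

Choose $f_1$ such that $y-Af_1$ is tame. When the noise is tame, such an $f_1$ exists, and $S_I(f_1-f)\le(1+\eta)t$ for every window. Lemma 3.3, applied at a maximum point, gives
$$\|f_1-f\|_\infty\le2e^{(\sqrt{(1+\eta)\kappa}+\eta)\tau}<e^{K_1\tau}.\tag{17}$$
In the batch case, put $p_m=f_1(x_m)$.

**Step 2: the second round.** This step is used only in the sequential case. Call a window *suspicious* if $S_I(y-Af_1)\ge\eta t$.

If $I(x_m)$ is not suspicious, then $S_{I(x_m)}(f_1-f)\le(\frac12+2\eta)t$. Put $p_m=f_1(x_m)$. Lemma 3.3 and eq. (17) give
$$|p_m-f(x_m)|\le e^{(\sqrt{(1/2+2\eta)\kappa}+\eta)\tau}+1.\tag{18}$$

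A maximal disjoint family of suspicious windows has fewer than $l$ members. Hence the union $\Sigma$ of all suspicious windows has at most $3lW$ points. Sample each of them fifteen more times, discard any unused budget, and let $z_m$ be the median of the new responses at $x_m$.

Conditionally on the first round, the errors $\nu_m=z_m-f(x_m)$ are independent, and
$$P(|\nu_m|>s)\le\binom{15}8s^{-16}.$$
Thus $E(1+|\nu_m|)^8\le C$ for an absolute constant $C\ge1$, and
$$P(S_\Sigma(\nu)\ge t/4)\le C^{3lW}e^{-2t}=o(e^{-t}).$$

Choose $f_2$ with $\|f_2-f_1\|_\infty<e^{K_1\tau}$ and $S_\Sigma(z-Af_2)<t/4$. Outside the exceptional events, $f$ satisfies both conditions, so $f_2$ exists and
$$S_\Sigma(f_2-f)\le t/2,\qquad\|f_2-f\|_\infty\le2e^{K_1\tau}.$$
For suspicious $I(x_m)$, put $p_m=f_2(x_m)$. Lemma 3.3 again gives eq. (18).

In both cases we have now obtained, with probability $1-o(e^{-t})$,
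$$\max_m|p_m-f(x_m)|\le\Xi:=e^{(\sqrt{\alpha\kappa}+c_\eta)\tau},\tag{19}$$
where the constant $c_\eta>0$ tends to zero with $\eta$.

**Step 3: projection learning on clipped data.** Let $T=\tau\Xi$, and let $[s]$ denote $s$ clipped to $[-T,T]$. On the first-round points, define
$$\tilde y_m=p_m+[y_m-p_m],\qquad f_0=A^\dagger\tilde y.$$
Write $\tilde y_m-f(x_m)=\bar\xi_m+\zeta_m$, where $\bar\xi_m=[\xi_m]$. Clipping is nondecreasing and 1-Lipschitz, so eq. (19) implies
$$|\zeta_m|\le\Xi\,\mathbf 1\{|\xi_m|>T/2\}.$$
The indicators are independent, with means at most $4/T^2$. By the exponential Markov inequality, their sum is at most $8M_1/T^2+2t$, except with probability $e^{-2t}$. On this event,
$$|\zeta|^2\le8M_1/t+2t\,\Xi^2.$$

The variables $\bar\xi_m$ are independent, with variance at most one and $|E\bar\xi_m|\le1/T$. Hence $E|\Pi\bar\xi|\le\sqrt n+\sqrt{M_1}/T$. A convex 1-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by $s$ with probability at most $e^{-s^2/2}$ [13, Theorem 6.10]. After scaling, this gives
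$$|\Pi\bar\xi|\le\sqrt n+\sqrt{M_1}/T+4T\tau,$$
except with probability $e^{-2t}$.

By eq. (1), with probability at least $1-e^{-t}$,
$$\|f_0-f\|\le\sqrt{\frac n{M_1}}+\frac1T+\sqrt{\frac8t}+\frac{(4t+\sqrt{2t})\,\Xi}{\sqrt{M_1}}.$$
Since $t=e^{o(\tau)}$ and $M_1\sim M$, taking $\eta$ small proves the theorem. □

### A.7. Proposition 4.3

Put $b=\lfloor\sqrt{tn/M}/12\rfloor\ge2$, $d=\lfloor N/b\rfloor$, and
$$g(x)=e^b\left(\frac{\sin((2d+1)x/2)}{(2d+1)\sin(x/2)}\right)^b\in H.$$
Since $2d+1\ge N/b\ge n/(3b)$, we have $|g(x)|\le e^b\min\{1,(a/|x|)^b\}$ on $[-\pi,\pi]$, where $a=10b/n$. Splitting the integral at $|x|=ea$ gives
$$\langle\log(1+|g|)\rangle\le\frac{ea}\pi(b+2)\le\frac{18b^2}n.$$

The noise density $p$ satisfies $p(y)/p(y-s)\le(1+|s|)^4$. Let $P_0$ and $P_z$ be the laws of the whole experiment, including the random seed, under the targets $0$ and $g(\cdot-z)$. The chain rule gives
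$$\mathrm{KL}(P_0,P_z)\le4E_0S_X(g(\cdot-z)).$$
The average of the right-hand side over $z$ is at most $72Mb^2/n\le t/2$. Fix $z$ with $\mathrm{KL}(P_0,P_z)\le t/2$.

By the Bretagnolle–Huber inequality [14, Lemma 2.6], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}>2e^{-t}$. Hence $q\ge\|g\|/2\ge e^b/(2\sqrt n)$. □

### A.8. Proposition 5.1

For the first assertion, let $\xi_1=s$ with probability $1/(1+s^2)$ and $\xi_1=-1/s$ otherwise. Let all other noise values be zero. On a PONB design, the event $\xi_1=s$ produces the error $s\sqrt n/M$. Let $s^2$ increase to $e^t-1$.

For the second, take
$$g(x)=\frac sn\,\frac{\sin(n(x-x_1)/2)}{\sin((x-x_1)/2)}.$$
It equals $s$ at the $k$ copies of $x_1$, vanishes at all other sample points, and has norm $s/\sqrt n$. Apply eq. (16) and let $s^2$ increase to $e^{t/k}-1$. □
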